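\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\def\E{\mathbf{E}}
\def\X{\mathbf{X}}
\def\Z{\mathbf{Z}}
\def\I{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Trellis Size of Confidence Sets in Time--Series Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence set for a finite--alphabet signal observed in noise usually contains
exponentially many sequences, so it cannot be listed. We ask how large a trellis
(a word lattice) is needed to present a confidence set with the optimal growth rate,
which is the conditional entropy of the signal given the data. The distributions
are assumed known. If the signal and the data are jointly stationary and ergodic, then
$t^2\,2^{-(\log t)^{1/7}}$ edges suffice for all large lengths $t$.
The exponent~2 cannot be lowered, even for mixing processes.
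For a fixed memoryless channel, the worst exponent over stationary ergodic signals
is~1 if the rows of the channel matrix are linearly independent, and~2 otherwise.
In particular, it is~1 for independent erasures of probability less than one,
whereas periodic erasures, however rare, can require exponent~2.
\end{abstract}

\section{Introduction}

When a signal $X_1,\dots,X_t$ is observed through a noisy channel, the data
$Z_1,\dots,Z_t$ seldom single out one sequence. B.~Ryabko and D.~Ryabko \cite{RR}
proposed that a filter should return a confidence set, which contains the signal with
a prescribed probability $\gamma$. They showed that for stationary ergodic processes the
smallest such set grows exponentially with rate $h(X|Z)$, the conditional entropy.

This leaves the question of how the filter can hand over its answer.
A standard way to present many competing sequences is a trellis, that is, a layered
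graph whose paths spell them. In speech recognition it is called a word
graph or lattice \cite{ONA}. The user of a trellis can intersect it with finite--state
constraints, or find the range of an additive function over the whole set, in time
proportional to the number of edges. We therefore ask how many edges
a confidence set of the optimal rate requires.

For example, let the signal consist of independent bits with $P\{X_i=1\}=0.1$, and let
1000 of them be erased. The sequences that agree with the data and have at most 125 ones
in the erased positions form a confidence set of level $0.99$. There are more than $2^{500}$
of them. Yet a trellis only has to count the ones, which takes 126 vertices per layer.
For a long signal the counter can be restarted every $O(\log t)$ steps, because
unusual stretches are exponentially rare. A general ergodic process has no such
property, and its unusual stretches may cluster at all scales at once.

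We show that this matters. For every jointly stationary ergodic pair the optimal rate is
attained with $t^2\,2^{-(\log t)^{1/7}}$ edges (Theorem~\ref{th:up}). For some mixing
pairs, all confidence sets with at most $t^{2-\epsilon}$ edges miss the optimal rate by a fixed amount
at infinitely many lengths, for any $\epsilon>0$ and any confidence level (Theorem~\ref{th:low}).
A memoryless channel admits such a signal exactly when the rows of its matrix are linearly
dependent. For the other memoryless channels, slightly more than $t\log t$ edges suffice for every
stationary ergodic signal (Theorem~\ref{th:inv}). The erasure channels
of \cite{RR} exhibit both kinds of behaviour (Section~\ref{s:er}).

Trellis size has been studied for error--correcting codes \cite{LV}. The related
question of testing with few memory states has been studied mostly for independent samples;
see \cite{BOS,BGZ}. The closest results known to us concern approximate counting.
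Building on \cite{Aj}, Wang \cite{Wang} proved that a deterministic trellis that
estimates the number of ones in \emph{every} binary word of length $T$ to within $T/3$
has width $\Omega(T)$. As noted there, the method does not apply to the average case.
A confidence set may discard all inconvenient sequences of total probability $1-\gamma$,
so we need one distribution that is hard for all trellises, including nondeterministic ones.
Lemma~\ref{l:tree} supplies it. Lemma~\ref{l:count} shows that no distribution
forces fully quadratic size.

\section{The confidence sets and their trellises}

Throughout, $X$ and $Z$ have finite alphabets $\X$ and $\Z$, the pair $(X,Z)$ is jointly
stationary and ergodic, and its distribution is known. We write $X_{1..t}$ for
$X_1,\dots,X_t$. Logarithms are binary.

Sets $\Phi^t=\Phi^t(Z_{1..t})\subset\X^t$ are \emph{confidence sets of level} $\gamma\in(0,1)$ if
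$P(X_{1..t}\in\Phi^t\mid Z_{1..t})\ge\gamma$ a.s.\ for every $t$.
By \cite[Theorem~2]{RR}, all such sets satisfy
\begin{equation}\label{eq:rr}
\liminf_{t\to\infty}\frac1t\log|\Phi^t|\ge h(X|Z)\quad a.s.
\end{equation}
We call them \emph{rate--optimal} if $\frac1t\log|\Phi^t|\to h(X|Z)$ a.s.

A \emph{trellis} of length $t$ is a directed multigraph with vertices in layers $0,\dots,t$,
the first and the last layer having one vertex each. Every edge leads from one layer to the next and
carries a letter. The trellis represents the set of words spelled by the paths from the first
vertex to the last. Several edges leaving a vertex may carry the same letter, and the trellis
of $\Phi^t$ may depend on all of $Z_{1..t}$. After useless vertices are deleted, the number of
vertices is at most the number of edges plus one. We state upper bounds for edges and
lower bounds for vertices.

\begin{theorem}\label{th:up}
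For every jointly stationary ergodic pair $(X,Z)$ with finite alphabets and every
$\gamma\in(0,1)$ there are rate--optimal confidence sets of level $\gamma$ whose trellises
have at most $t^2\,2^{-(\log t)^{1/7}}$ edges for all large $t$.
\end{theorem}

The proof uses two lemmas. The first reduces the problem to counting rare blocks.
Fix $\eta>0$ and write $h=h(X|Z)$. Call $(x,z)\in\X^k\times\Z^k$ \emph{exceptional} if
$P(z)=0$ or $P(x|z)<2^{-k(h+\eta)}$. By the Shannon--McMillan--Breiman theorem \cite{CT},
we can fix $k\ge1/\eta$ such that $(X_{1..k},Z_{1..k})$ is exceptional with probability less
than $\eta$. For $0\le s<k$, skip $s$ positions and cut the rest into
$T_s=\lfloor(t-s)/k\rfloor$ blocks of length $k$ and a remainder. For $x\in\X^t$, let
$D_s(x)\in\{0,1\}^{T_s}$ indicate the exceptional blocks of $(x,Z_{1..t})$. Put
$$
\Gamma^t(\lambda)=\{x\in\X^t:\ D_s(x)\text{ has at most $\lambda T_s$ ones for some }s\}.
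$$

\begin{lemma}\label{l:typ}
With probability 1, $P(X_{1..t}\in\Gamma^t(\eta)\mid Z_{1..t})\to1$. Moreover,
$$
\log|\Gamma^t(3\eta)|\le t\,(h+2\eta+3\eta\log|\X|)+O(1).
$$
\end{lemma}
\begin{proof}
Each window of length $k$ is a block for exactly one $s$. By the ergodic theorem,
the indicator of $\{X_{1..t}\in\Gamma^t(\eta)\}$ therefore tends to 1 a.s.
So does its expectation given $Z_{1..t}$, by dominated convergence for conditional
expectations along increasing $\sigma$--fields \cite[Section~4.6]{Dur}.
Each $z\in\Z^k$ has at most $2^{k(h+\eta)}$ non--exceptional partners. Hence
$|\Gamma^t(3\eta)|\le k\,|\X|^{2k}\,2^{t/k}\,2^{t(h+\eta)}\,|\X|^{3\eta t}$.
\end{proof}

Exact counting takes a quadratic number of edges. The second lemma saves a factor at each of
many scales where the local density of ones is nearly constant. Such scales are found by the
familiar pigeonhole argument for the variance of a bounded martingale; compare \cite{Dru}.

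\begin{lemma}\label{l:count}
Fix $\eta,\delta>0$ and let $T$ be large enough. For every random word $D\in\{0,1\}^T$
there is a set $L$ of words with at most $3\eta T$ ones, represented by a trellis with at most
$T^2\,2^{-2(\log T)^{1/7}}$ edges, such that
$$
P\{D\text{ has at most $\eta T$ ones and }D\notin L\}\le\delta .
$$
\end{lemma}
\begin{proof}
Let $B=\lceil\log T\rceil$, define $n$ by $B^{n+1}\le T<B^{n+2}$, and put
$$
G=\lfloor n^{1/6}\rfloor,\qquad q=\lfloor n^{1/5}\rfloor,\qquad \beta=1/(32q^2).
$$
For large $T$ we have $\beta B\ge1$. Regard the positions as the leaves of
$\lfloor T/B^n\rfloor$ complete $B$--ary trees of height $n$, joined under a common root.
The remaining positions, fewer than $T/B$, will be unrestricted.

We shall declare $G$ of the $n$ internal levels of these trees \emph{special}.
Given a word, assign values $a(v)\in[0,1]$ from the leaves upwards. The value of a leaf is its
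bit. The value of a non--special node is the mean $\bar a(v)$ of the values of its children.
The value of a special node is $\min(1,\lambda)$, where $\lambda$ is the least multiple of $1/q$
such that at most $\beta B$ children have values above $\lambda-1/q$.
Let $s(v)^2$ be the empirical variance of the children's values. From $\beta\le1/q$ and
Chebyshev's inequality we get, for a special node,
\begin{equation}\label{eq:sp}
0\le a(v)-\bar a(v)\le 2/q+s(v)/\sqrt\beta .
\end{equation}

Take $G$ disjoint ranges of $\lfloor n/G\rfloor$ consecutive levels, and treat them from the
bottom up. Suppose that the special levels below a range are already chosen, and use plain means inside
the range. The level averages of $s(v)^2$ then sum to at most 1 over the range, since they are the
successive differences of the level averages of $a(v)^2$. At some level of the range
the expected average of $s(v)^2$ is thus at most $2G/n$. Declare this level special,
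which does not change the values below it.

By (\ref{eq:sp}), $a(\mathrm{root})$ is at least the density of ones among the leaves,
and the expected excess is at most
$$
G\bigl(2/q+8q\sqrt{G/n}\,\bigr)\longrightarrow0 .
$$
By Markov's inequality, $L=\{a(\mathrm{root})\le2\eta\}$ has the required probability,
and its words have at most $3\eta T$ ones.

It remains to build trellises for the sets $\{a(v)\le\lambda\}$, for all $\lambda$. A leaf needs at most two edges.
For a special node and $\lambda<1$, round $\lambda$ down to a multiple of $1/q$.
Each child is either required to have value at most $\lambda-1/q$, or is exempted
(required to have value at most 1), and at most $\beta B$ may be exempted.
A trellis counting the exemptions has at most $2B(\beta B+1)\le4\beta B^2$ edges.
Substitute for each of its edges the corresponding trellis of a child.
For $\lambda\ge1$ simply concatenate $B$ unrestricted children.

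If $v$ is the root or a child of a special node, then $a(v)$ is the mean value of its $M\ge1$
descendants at the next special level, or at the leaves. These values lie in
$\{0,1/q,\dots,1\}$. A trellis that chooses an upper bound for each of them and adds up the
bounds has at most $M(qM+1)(q+1)\le4q^2M^2$ edges, and we substitute again.
The product of all the factors $B$ and $M$ is at most $T$. So $L$ needs at most
$$
2(4q^2)^{G+1}(4\beta)^G\,T^2+2T=8q^2\,2^{-G}\,T^2+2T
$$
edges. This suffices, because $G\sim(\log T/\log\log T)^{1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Let $\Phi^t$ be a smallest set of conditional probability at least $\gamma$ among those
having a trellis within the stated bound. For the finitely many $t$ at which the bound is
less than $|\X|t$, put $\Phi^t=\X^t$.

Fix $\eta$. For each $s$ apply Lemma~\ref{l:count}, with $\delta=(1-\gamma)/(2k)$, to the
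distribution of $D_s(X_{1..t})$ given $Z_{1..t}$, obtaining a set $L_s$.
The set $\bigcup_s\{x:D_s(x)\in L_s\}$ is contained in $\Gamma^t(3\eta)$.
By Lemma~\ref{l:typ}, a.s.\ its conditional probability exceeds $\gamma$ for large $t$.
To represent it, replace each edge of the trellis of $L_s$ by at most $|\X|^k$ paths of length
$k$, add the unrestricted end positions, and join the $k$ trellises in parallel. The number of
edges grows by a constant factor, so it is within the stated bound for large $t$.
Hence a.s.\ $|\Phi^t|\le|\Gamma^t(3\eta)|$ for large $t$. Let $\eta\to0$ along a sequence and use
Lemma~\ref{l:typ} and (\ref{eq:rr}).
\end{proof}

\section{Optimality of the exponent}

A memoryless channel is given by a stochastic matrix $W(z|x)$ with rows indexed by
$x\in\X$. Suppose that the rows are linearly dependent, so that $\sum_xv(x)W(\cdot|x)=0$
for some $v\ne0$. Then $\sum_xv(x)=0$, and adding small multiples of $v$ to the uniform
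distribution gives a segment of input distributions with a common output distribution.
On this segment the one--letter entropy
$$
H(X_1|Z_1)=H(X_1)+H(Z_1|X_1)-H(Z_1)
$$
is strictly concave, and so it is not constant. The next theorem therefore applies to every such channel.

\begin{theorem}\label{th:low}
Let $W$ be a memoryless channel. Let $p_0,p_1$ be input distributions with the same output
distribution and with one--letter conditional entropies $h_0<h_1$.
For every $\eta>0$ there is a signal $X$, with output $Z$, such that $(X,Z)$ is stationary
and mixing, $h(X|Z)\le h_0+\eta$, and the following holds for all $\gamma,\epsilon\in(0,1)$.
If confidence sets $\Phi^t$ of level $\gamma$ have trellises with at most $t^{2-\epsilon}$
vertices for all large $t$, then
$$
\limsup_{t\to\infty}\frac1t\log|\Phi^t|\ge h_1\quad a.s.
$$
\end{theorem}

The signal will follow $p_0$ most of the time, and $p_1$ on a sparse random set that is
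invisible in the data. We first note that a small trellis restricts the possible numbers of
continuations of a prefix.

\begin{lemma}\label{l:lev}
Let a trellis of $\Phi\subset\X^t$ have $w$ vertices in layer $i$. For $u\in\X^i$, let $F(u)$
be the number of words of $\Phi$ beginning with $u$. Then the finite values of $\log F(u)$
lie in a union of $w$ intervals of length 1.
\end{lemma}
\begin{proof}
Let $F_1\le\dots\le F_w$ be the numbers of words spelled from the $w$ vertices to the end, and
let $C_j=F_1+\dots+F_j$, $C_0=0$. If $C_{j-1}<F(u)\le C_j$, then $u$ leads to some vertex of
index at least $j$, so $F(u)\ge F_j$. Hence $C_j/2<F(u)\le C_j$.
\end{proof}

Next we describe the sparse set at one scale. Let $R$ be even, $n=R^2$, $T=R^n$ and $K\ge1$.
Number the leaves of the complete $R$--ary tree of depth $n$ by $0,\dots,T-1$ from left to right.
Give the internal nodes independent \emph{labels}, uniform on $\{1,1+1/R,\dots,2-1/R\}$.
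For a leaf with base--$R$ digits $c_1,\dots,c_n$, let $r_j$ be the label of its ancestor at depth
$j-1$. Put $\rho_j=r_j$ if $c_j<R/2$, and $\rho_j=-r_j$ otherwise. The leaf is \emph{marked} if
$$
\rho_1+\dots+\rho_n\ge KR .
$$
For a uniformly chosen leaf the $\rho_j$ are independent and symmetric. So the expected
fraction of marked leaves is at most $4/K^2$.

The following lemma says that a running upper bound on the number of marks,
if it improves on the trivial bound by any fixed factor, must be able to take $T^{1-o(1)}$
values per position on average.

\begin{lemma}\label{l:tree}
For $K\ge1$ and $\epsilon,\alpha\in(0,1)$ there is a constant $C=C(K,\epsilon,\alpha)$, not
depending on $R$, with the following property. Let $V$ be a random element independent of the
labels. For $0\le\ell\le T$ let $y_\ell$ be a real function of $V$ and of the marks of the leaves
$0,\dots,\ell-1$, and let $S_\ell$ be a non--random set of integers. Suppose that the event $A$
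that
$$
y_T-y_0\le(1-\epsilon)T,\qquad
y_{\ell+1}-y_\ell\ge\I\{\ell\text{ is marked}\},\quad
\lfloor y_\ell\rfloor\in S_\ell\quad(0\le\ell<T)
$$
has probability at least $\alpha$. Then $\sum_{\ell<T}|S_\ell|\ge T^2C^{-n}$.
\end{lemma}

The idea is that the slope of $y$ has to respond almost linearly to the labels.
Otherwise one could steer towards a marked leaf without raising the slope.
Consequently a single value of $y$ nearly determines the $n$ labels above that leaf.
The change of measure that does the steering is an instance of the duality used for superhedging
in mathematical finance \cite{FS}.

\begin{proof}
Below, $C$ denotes various constants depending only on $K,\epsilon,\alpha$.
Choose a leaf $\ell$ uniformly and independently of everything else, and let $c_j,r_j,\rho_j$
refer to it. Its ancestor at depth $j$ has $T_j=R^{n-j}$ leaves; call the first of them $\ell_j$.
Define
$$
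g_j=\frac{y_{\ell_j+T_j}-y_{\ell_j}}{T_j},\qquad d_j=g_j-g_{j-1},\qquad
m_j=\frac{y_{\ell_j}-y_{\ell_{j-1}}-(\ell_j-\ell_{j-1})g_{j-1}}{T_{j-1}} .
$$
On $A$ we have $g_j\ge0$ and $g_0\le1-\epsilon$, and $g_n\ge1$ if $\ell$ is marked.
Write $d_j(c)$ and $\rho_j(c)$ for the values obtained when the digit $c_j$ is replaced by $c$, and
put $\tau_j=\min(c_j,R-c_j)/R$. Then $\sum_cd_j(c)=\sum_c\rho_j(c)=0$, and
\begin{equation}\label{eq:part}
m_j=\frac1R\sum_{c<c_j}d_j(c),\qquad r_j\tau_j=\frac1R\sum_{c<c_j}\rho_j(c).
\end{equation}

Let $\sigma=\epsilon/(6n)$. Round $g_j$ and $m_j$ up to multiples $\hat g_j$ and $\hat m_j$ of
$\sigma$, and put $\hat d_j=\hat g_j-\hat g_{j-1}$, so that $|\hat d_j-d_j|\le\sigma$.
The \emph{history} $H_j$ consists of $\hat g_0$ and $(c_i,r_i,\hat g_i,\hat m_i)$, $1\le i\le j$.
On $A$ it takes finitely many values. Let $P_A=P(\cdot|A)$, and let $\E_j$ denote expectation
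under $P_A$ given $H_{j-1}$. Under $P_A$, the digit $c_j$ is uniform given $V$, the labels and
$c_1,\dots,c_{j-1}$, and these determine $H_{j-1}$. Hence $\E_j\rho_j=0$ and
$|\E_j\hat d_j|\le\sigma$.

\medskip\noindent\emph{Step 1: a change of measure.}
Put
$$
e_j=\min_{\kappa\in\mathbb R}\bigl(\E_j|\rho_j-\kappa\hat d_j|+\sigma|\kappa|\bigr),
$$
and fix a minimizer $\kappa_j$ as a function of $H_{j-1}$, with $\kappa_j=0$ on histories of
$P_A$--probability zero. By linear programming duality, $e_j$ is the maximum of
$\E_j(f\rho_j)$ over functions $f$ of $H_j$ with $|f|\le1$ and $|\E_j(f\hat d_j)|\le\sigma$.
Let $f_j$ be a maximizer, and define a probability measure $Q$ by
$$
\frac{dQ}{dP_A}=\prod_{j=1}^n\Bigl(1+\frac{f_j-\E_jf_j}4\Bigr).
$$
The $j$th factor lies in $[1/2,3/2]$ and has $\E_j$--mean 1. Let $\E^Q_j$ denote expectation
under $Q$ given $H_{j-1}$. For nonnegative functions of $H_j$ it lies between $\frac12\E_j$
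and $\frac32\E_j$, and
\begin{equation}\label{eq:drift}
\E^Q_j\rho_j=e_j/4,\qquad|\E^Q_j\hat d_j|\le2\sigma .
\end{equation}

\medskip\noindent\emph{Step 2: the response to the labels is nearly linear.}
Put $\tau'_j=\tau_j+1/R\le1$ and
$$
u_j=|\hat d_j|+|\hat m_j|+|\rho_j-\kappa_j\hat d_j|+|r_j\tau_j-\kappa_j\hat m_j| .
$$
We claim that, with $Q$--probability at least $\epsilon/10$,
\begin{equation}\label{eq:good}
\sum_ju_j\le CR\qquad\text{and}\qquad\sum_j\log(1/\tau'_j)\le Cn .
\end{equation}
By (\ref{eq:drift}), $\hat g_j+2\sigma(n-j)$ is a nonnegative $Q$--supermartingale whose initial
value is at most $1-\epsilon/2$. By the maximal inequality, the event
$B=\{\hat g_j<1\text{ for all }j\}$ has $Q(B)\ge\epsilon/2$.
We remove from $B$ four events, each of $Q$--probability at most $\epsilon/10$.

(i) On $B$ the leaf is unmarked, so $\sum_j\rho_j<KR$. The sum $\sum_j(\rho_j-e_j/4)$ of
martingale differences has variance at most $4n=4R^2$. By Chebyshev's inequality, after the
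first removal we have $\sum_je_j\le C_1R$, with $C_1$ depending only on $K$ and $\epsilon$.

(ii) By (\ref{eq:part}) and the uniformity of $c_j$,
$$
\E_j|r_j\tau_j-\kappa_jm_j|\le\E_j|\rho_j-\kappa_jd_j|\le e_j .
$$
Also $\sigma|\kappa_j|\le e_j$. So the sum of the last two terms of $u_j$ has $\E^Q_j$--mean at most
$5e_j$. The condition $e_1+\dots+e_j\le C_1R$ depends only on $H_{j-1}$. Summed over the $j$ that
satisfy it, these terms have $Q$--mean at most $5C_1R$. By Markov's inequality and (i), after the
second removal their sum over all $j$ is at most $CR$.

(iii) Let $a_j=\E^Q_j\max(-\hat d_j,0)$. The inequality
$\exp(-x)\ge1-x+\frac12\max(-x,0)^2$, Jensen's inequality and (\ref{eq:drift}) give
$$
\E^Q_j\exp(-\hat g_j)-\exp(-\hat g_{j-1})\ge\tfrac12\exp(-\hat g_{j-1})\,a_j^2-2\sigma .
$$
Summing, $\E^Q\sum_j\I\{\hat g_{j-1}<1\}a_j^2\le C$. By the Cauchy--Schwarz inequality,
$\E^Q\sum_j\I\{\hat g_{j-1}<1\}a_j\le C\sqrt n=CR$.
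Now $\E^Q_j|\hat d_j|\le2a_j+2\sigma$. Further, (\ref{eq:part}) gives $\E_j|m_j|\le\E_j|d_j|$,
whence $\E^Q_j|\hat m_j|\le3\E^Q_j|\hat d_j|+3\sigma$.
By Markov's inequality, after the third removal $\sum_j(|\hat d_j|+|\hat m_j|)\le CR$.

(iv) Since $c_j$ is uniform under $P_A$, we have
$\E^Q_j\log(1/\tau'_j)\le\frac32\E_j\log(1/\tau'_j)\le C$.
A fourth removal gives the second inequality in (\ref{eq:good}).

This proves the claim. Let $A'$ be the event that $A$ and (\ref{eq:good}) hold.
As $dQ/dP_A\le(3/2)^n$,
\begin{equation}\label{eq:Ap}
P(A')\ge\alpha\,(2/3)^n\,\epsilon/10 .
\end{equation}

\medskip\noindent\emph{Step 3: guessing the labels.}
Fix the leaf $\ell$ and an integer $s$. We show that
\begin{equation}\label{eq:guess}
P(A',\ \lfloor y_\ell\rfloor=s\mid\ell)\le C^n/T .
\end{equation}
Suppose that this event occurs. Given $H_{j-1}$ and $y_{\ell_{j-1}}$, we predict $\hat m_j$,
$r_j$ and $\hat d_j$ in turn, correcting each prediction before making the next one.
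This recovers $H_j$.

The definitions give the identity
$$
y_\ell-y_{\ell_{j-1}}=(\ell-\ell_{j-1})g_{j-1}
+\sum_{i\ge j}\bigl(T_{i-1}m_i+(\ell-\ell_i)d_i\bigr),
$$
in which $0\le\ell-\ell_i<T_i$. So the prediction
$\tilde m_j=\bigl(s-y_{\ell_{j-1}}-(\ell-\ell_{j-1})\hat g_{j-1}\bigr)/T_{j-1}$ satisfies
$$
|\tilde m_j-\hat m_j|\le2\sigma+\frac1{T_{j-1}}+\sum_{i>j}R^{j-i}|m_i|+\sum_{i\ge j}R^{j-1-i}|d_i| .
$$
Summing over $j$ and using (\ref{eq:good}), we get $\sum_j|\tilde m_j-\hat m_j|\le C$. Thus
\begin{equation}\label{eq:e1}
\sum_j|\tilde m_j-\hat m_j|/\sigma\le Cn .
\end{equation}
Next, the prediction $\tilde r_j=\kappa_j\hat m_j/\tau'_j$ satisfies
\begin{equation}\label{eq:e2}
R\,|\tilde r_j-r_j|\le(Ru_j+2)/\tau'_j .
\end{equation}
Finally, put $\tilde d_j=\rho_j/\kappa_j$ if $|\kappa_j|\ge1$, and $\tilde d_j=0$ otherwise.
If $u_j\le1/2$, then $|\rho_j|\ge1$ implies $|\kappa_j\hat d_j|\ge1/2$. In this case
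$1/|\kappa_j|\le2u_j\le1$, and $|\tilde d_j-\hat d_j|\le2u_j^2$.
If $u_j>1/2$, then $|\tilde d_j-\hat d_j|\le2+u_j\le10u_j^2$. In both cases
\begin{equation}\label{eq:e3}
|\tilde d_j-\hat d_j|/\sigma\le C(Ru_j)^2 .
\end{equation}

The three predicted quantities lie on grids of mesh $\sigma$, $1/R$ and $\sigma$.
Round each prediction down to its grid, and record the correction as an integer number of grid steps.
This gives integers $i_1,\dots,i_{3n}$. By (\ref{eq:good}) we have $\sum_jRu_j\le Cn$.
Hence (\ref{eq:e1})--(\ref{eq:e3}), the second part of (\ref{eq:good}) and the concavity of the
logarithm give $\prod_\nu(2+|i_\nu|)\le C^n$. The number of integer sequences with this property is at most
$$
C^{2n}\Bigl(\sum_{i\in\mathbb Z}(2+|i|)^{-2}\Bigr)^{3n}.
$$
There are at most $1/\sigma+1$ values of $\hat g_0$. Altogether, then, there are at most $C^n$
possible lists $(\hat g_0,i_1,\dots,i_{3n})$.

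Fix one list and run the procedure with it on an arbitrary outcome, under the original measure $P$.
It produces a guess for $r_j$ that is a function of $y_{\ell_0},\dots,y_{\ell_{j-1}}$.
These depend only on $V$ and on the marks of leaves to the left of $\ell_{j-1}$, and therefore
not on $r_j,\dots,r_n$. Given $V$ and the labels off the path to $\ell$, the $j$th guess is thus
a function of $r_1,\dots,r_{j-1}$. So at most one of the $R^n=T$ equally likely sequences
$(r_1,\dots,r_n)$ is guessed correctly. A union bound over the lists proves (\ref{eq:guess}).

Summing (\ref{eq:guess}) over $s\in S_\ell$ and averaging over $\ell$ gives
$P(A')\le C^nT^{-2}\sum_\ell|S_\ell|$. Together with (\ref{eq:Ap}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{The signal.} Take a small $\delta>0$ and numbers $K_k\ge1$, $k\ge4$, with
$\sum_k4/K_k^2\le\delta$. With the constant of Lemma~\ref{l:tree}, choose even integers
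$$
R_k\ge\max\bigl(k^3,\ C(K_k,1/k,1/k^2)^k\bigr).
$$
Let $T_k$ now be the number of leaves of the tree with $R=R_k$, and put $b_k=R_k^3$ and $t_k=kb_kT_k$.
A \emph{frame} of order $k$ is the binary word of the marks of a random tree with parameters
$R_k,K_k$, each bit being repeated $b_k$ times. Concatenate independent frames, inserting an extra
0 after each one independently with probability $1/2$. Let $D^{(k)}$ be the stationary version of
this process. It is a function of an irreducible aperiodic finite Markov chain, and so it is mixing.
Take the processes $D^{(k)}$ independent and put $D_i=\max_kD^{(k)}_i$. Then $P\{D_i=1\}\le\delta$.

For $e=0,1$ let $p_e(x|z)$ be the one--letter posterior distribution for the input $p_e$.
Independently of all the $D^{(k)}$, draw i.i.d.\ triples $(Z_i,X^0_i,X^1_i)$, where $Z_i$ has the
common output distribution and $X_i^e$ has conditional distribution $p_e(\cdot|Z_i)$.
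Put $X_i=X_i^{D_i}$. Given $D$, the pairs $(X_i,Z_i)$ are independent with distributions
$p_{D_i}(x)W(z|x)$, so $Z$ is the output of $W$ on $X$.
The pair $(X,Z)$ is a factor of a product of mixing processes, hence mixing.
For small $\delta$,
$$
h(X|Z)\le H(X_1|Z_1)\le H(D_1)+h_0+\delta h_1\le h_0+\eta .
$$

\emph{The number of continuations.} Write $t=t_k$, $b=b_k$, $T=T_k$, and note that
$\log t=o(b/k^2)$ and $t=T^{1+o(1)}$. For an interval $I\subset\{1,\dots,t\}$ of length $b$ put
$\pi_I=\prod_{i\in I}p_{D_i}(X_i|Z_i)$. By Hoeffding's inequality given $D$, the probability that
\begin{equation}\label{eq:info}
-\log\pi_I\ge\sum_{i\in I}h_{D_i}-b/k\qquad\text{for all such }I
\end{equation}
fails is at most $t\exp(-cb/k^2)$, with a constant $c>0$. This is summable in $k$.
Hence for almost every $Z$ the conditional probability of (\ref{eq:info}) given $Z_{1..t}$ tends to 1.
Fix such a $Z$. From now on, probabilities are conditional on $Z_{1..t}$.

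Suppose that $\log|\Phi^t|\le t(h_1-\zeta)$ for some $\zeta>0$ and all large $k$.
Define $F$ for $\Phi^t$ as in Lemma~\ref{l:lev}. For $I=\{i+1,\dots,i+b\}$ put
$U_I=F(X_{1..i+b})/F(X_{1..i})$, with $0/0=0$. For a fixed prefix $X_{1..i}$, the values of $U_I$
over all fillings of $I$ sum to at most 1. So $\E(U_I/\pi_I)\le1$, and by Markov's inequality
$U_I\le2^{b/k}\pi_I$ for all $I$, except with probability $t2^{-b/k}\to0$.
Combine this with (\ref{eq:info}). For large $k$, with probability at least $\gamma/2$, we have
$X_{1..t}\in\Phi^t$ and, for every $I$,
\begin{equation}\label{eq:drop}
-\log U_I\ge b(h_0-2/k)+b(h_1-h_0)\,\I\{D_i=1\text{ for all }i\in I\}.
\end{equation}

Condition further on a placement of the frames of order $k$ for which this probability is still at
least $\gamma/2$. At least $k-3$ and at most $k$ whole frames lie in $\{1,\dots,t\}$.
Along a word of $\Phi^t$, the function $\log F$ is nonincreasing and goes from $\log|\Phi^t|$ to 0.
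So there is one fixed frame, starting after position $i_0$, such that with probability at least
$\gamma/(2k)$ the preceding event holds and $\log F$ drops over this frame by at most
$\frac{k}{k-3}\,bT(h_1-\zeta)$. Put
$$
y_\ell=\frac{-\log F(X_{1..i_0+\ell b})-\ell b\,(h_0-2/k)}{b\,(h_1-h_0)},\qquad0\le\ell\le T,
$$
with $y_\ell=0$ if $F$ vanishes. Let $V$ be all the randomness except the labels of this frame.
The conditioning has not affected these labels, and $y_\ell$ is a function of $V$ and of the marks
of the first $\ell$ leaves.

For large $k$ the event just described has probability at least $1/k^2$. On it,
$y_T-y_0\le(1-1/k)T$, and $y_{\ell+1}-y_\ell\ge\I\{\ell\text{ is marked}\}$ by (\ref{eq:drop}).
Let $w_\ell$ be the number of vertices in layer $i_0+\ell b$. Since $b(h_1-h_0)\ge1$,
Lemma~\ref{l:lev} confines $\lfloor y_\ell\rfloor$ on this event to a fixed set of at most $2w_\ell$ integers.
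Lemma~\ref{l:tree} and the choice of $R_k$ now give
$$
2\sum_\ell w_\ell\ge T^{2-1/k}=t^{2-o(1)},
$$
which contradicts the bound $t^{2-\epsilon}$.
\end{proof}

\section{Invertible channels and erasure channels}\label{s:er}

When the rows of the channel matrix are linearly independent, the data reveal approximately how many exceptional
blocks each short segment contains, so no long count is needed. The estimate that we use
is obtained by inverting the channel, as in universal denoising \cite{DUDE}.

\begin{theorem}\label{th:inv}
Let $Z$ be the output of a memoryless channel with linearly independent rows, whose input $X$
is stationary and ergodic. Let $\gamma\in(0,1)$ and $\omega_t\to\infty$. Then there are
rate--optimal confidence sets of level $\gamma$ whose trellises have at most
$\omega_t\,t\log t$ edges for all large $t$.
\end{theorem}
\begin{proof}
The pair $(X,Z)$ is stationary and ergodic, so Lemma~\ref{l:typ} applies; we use its notation.
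As in the proof of Theorem~\ref{th:up}, take a smallest confidence set within the edge bound.
It suffices to find, for each fixed $\eta$, subsets of $\Gamma^t(3\eta)$ with $O(t\log t)$
edges whose conditional probabilities tend to 1 a.s.

Let $f(x,z)$ be the indicator that $(x,z)\in\X^k\times\Z^k$ is exceptional.
The rows of $W^{\otimes k}$ are linearly independent, so there is a real function $\hat f$ on
$\Z^k$ with
$$
\sum_zW^{\otimes k}(z|x)\,\bigl(f(x,z)-\hat f(z)\bigr)=0\qquad\text{for all }x\in\X^k .
$$
Given $X$, the values of $f-\hat f$ on disjoint blocks are therefore independent, bounded and
centred. For each $s$, group the $T_s$ blocks into segments $J$ of between $m$ and $2m$
consecutive blocks, where $m=\lceil C\log t\rceil$. Let $\Lambda_s$ be the set of $x\in\X^t$ for
which $|\sum_J(f-\hat f)|\le\eta|J|$ in every segment, the functions being evaluated on the blocks of $(x,Z_{1..t})$.

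If $C$ is large enough, Hoeffding's inequality shows that $X_{1..t}$ lies in all the $\Lambda_s$
except with probability $t^{-2}$. This is summable, so the conditional probability of the
exception given $Z_{1..t}$ tends to 0 a.s.
A trellis for $\Lambda_s$ has to remember only the current partial block and the number of
exceptional blocks in the current segment. This takes $O(t\log t)$ edges.

Take the union of those $\Lambda_s$ for which the sum of $\hat f$ over all $T_s$ blocks is at most
$2\eta T_s$. It is contained in $\Gamma^t(3\eta)$, and it contains
$\Gamma^t(\eta)\cap\bigcap_s\Lambda_s$. Lemma~\ref{l:typ} completes the proof.
\end{proof}

Define the \emph{trellis exponent} of $(X,Z)$ at level $\gamma$ as the infimum of those $a$ for which some
rate--optimal confidence sets of level $\gamma$ have at most $t^a$ edges for all large $t$.
It is at least 1, since each layer needs an edge. Theorems \ref{th:up}--\ref{th:inv} show that, for
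every memoryless channel $W$ and every $\gamma\in(0,1)$, its maximum over stationary ergodic signals equals
$$
\begin{cases}
1&\text{if the rows of $W$ are linearly independent,}\\
2&\text{otherwise.}
\end{cases}
$$

The memoryless erasure channel with erasure probability less than 1 falls under the first case.
In \cite[Section~4]{RR} the erasures may form any stationary ergodic process.
In that generality the second case occurs too.

\begin{theorem}\label{th:er}
Let $m\ge2$, and let the channel erase every $m$th symbol, with a uniformly random phase
independent of the signal. For every $\eta>0$ there is a stationary mixing binary signal with
$h(X|Z)\le\eta$ for which the following holds for all $\gamma,\epsilon\in(0,1)$.
If confidence sets $\Phi^t$ of level $\gamma$ have trellises with at most $t^{2-\epsilon}$
vertices for all large $t$, then $\limsup_t\frac1t\log|\Phi^t|\ge1/m$ a.s.
\end{theorem}

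The rate $1/m$ is that of the set of all possible fillings of the erased positions.

\begin{proof}
Apply Theorem~\ref{th:low} to the binary channel with constant output, with $p_0$ concentrated at 0
and $p_1$ uniform, so that $h_0=0$ and $h_1=1$. Call the resulting signal $N$; its entropy rate is at most $\eta$.
Let $X$ interleave $m$ independent copies of $N$. A shift of $X$ permutes the copies and shifts
one of them, so $X$ is stationary. It is mixing, because the $m$th power of the shift is.
Hence $(X,Z)$ is ergodic.

The channel erases exactly one of the copies. So, given $Z_{1..mt}$, the erased symbols are distributed
as $N_{1..t}$, and $h(X|Z)\le\eta/m$. In the trellis of $\Phi^{mt}$, keep only the edges that agree with the
unerased symbols. Retain the two end layers and the layers that follow the first $t-1$ erasures.
Join vertices of consecutive retained layers by an edge with letter $a$ whenever some path between them has $a$
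in the erased position. The new trellis has at most $(mt)^{2-\epsilon}$ vertices.
It represents a set of at most $|\Phi^{mt}|$ words that contains $N_{1..t}$ with probability at least $\gamma$.
Theorem~\ref{th:low}, with $\epsilon/2$, gives $\limsup_t\frac1t\log|\Phi^{mt}|\ge1$.
\end{proof}

\section{Discussion}

The conditional entropy determines how many sequences a confidence set must contain, but not how large
its trellis must be. Several questions about the latter remain open.

First, the worst case is determined here only up to a factor $t^{o(1)}$. Theorem~\ref{th:up} saves
a factor $2^{(\log t)^{1/7}}$ over $t^2$, and we do not know the largest saving that is possible for all processes.
Second, the lower bounds are proved along a sparse sequence of lengths. This is enough to
rule out rate--optimality, but it does not show that one process can be hard at every large length.
Third, independent and periodic erasures have worst--case exponents 1 and 2, respectively. It would be interesting to
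find the exponent for a general stationary ergodic erasure process, and to know whether it can
lie strictly between these values. Finally, we have bounded the size of the filter's output.
The time needed to compute the trellis from the data is a separate problem.

\begin{thebibliography}{99}

\bibitem{Aj} M.~Ajtai, V.~Braverman, T.~S.~Jayram, S.~Silwal, A.~Sun, D.~P.~Woodruff, S.~Zhou.
The white-box adversarial data stream model. In \emph{Proc.\ PODS}, 2022.

\bibitem{BOS} T.~Berg, O.~Ordentlich, O.~Shayevitz.
Statistical inference with limited memory: a survey. arXiv:2312.15225.

\bibitem{BGZ} M.~Braverman, S.~Garg, O.~Zamir.
Tight space complexity of the coin problem. ECCC Report TR21-083, 2021.

\bibitem{CT} T.~M.~Cover, J.~A.~Thomas.
\emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Dru} A.~Drucker.
High-confidence predictions under adversarial uncertainty.
\emph{ACM Transactions on Computation Theory}, 5(3), 2013.

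\bibitem{Dur} R.~Durrett.
\emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{FS} H.~F\"ollmer, A.~Schied.
\emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 2002.

\bibitem{LV} A.~Lafourcade, A.~Vardy.
Asymptotically good codes have infinite trellis complexity.
\emph{IEEE Transactions on Information Theory}, 41(2):555--559, 1995.

\bibitem{ONA} S.~Ortmanns, H.~Ney, X.~Aubert.
A word graph algorithm for large vocabulary continuous speech recognition.
\emph{Computer Speech and Language}, 11(1):43--72, 1997.

\bibitem{RR} B.~Ryabko, D.~Ryabko.
Confidence sets in time--series filtering. arXiv:1012.3059.
Journal version: A confidence-set approach to signal denoising.
\emph{Statistical Methodology}, 15:115--120, 2013.

\bibitem{Wang} Y.~Wang.
Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

\bibitem{DUDE} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, M.~J.~Weinberger.
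Universal discrete denoising: known channel.
\emph{IEEE Transactions on Information Theory}, 51(1):5--28, 2005.

\end{thebibliography}

\end{document}
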